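# Sharp efficiency bounds for the fusion of categories in the one-way layout

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gertheiss and Tutz (2010) fuse the categories of nominal and ordinal predictors by $L_1$-penalties on differences. We determine how far these estimators can be improved. Errors are Gaussian with known variance, and estimators are compared by maximal prediction risk, subject to separating two equal categories with probability at most $\alpha$. Consider one factor with $K$ equally large classes, nonrandom tuning, and $\alpha\to0$ for fixed $K$. The adaptive estimators then exceed the minimax risk over all estimators by a factor below $12/\pi^2$ (nominal) and $6/\pi$ (ordinal). Both constants are approached as $K\to\infty$, with or without refitting. For an ordinal factor with arbitrary class sizes we find the adaptive weights that remove the loss. For a balanced nominal factor with $\alpha$ fixed and $K\to\infty$, we obtain the exact limit of the minimax risk per category. There the standard and the adaptive penalty lose an unbounded factor.

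## 1. Introduction

Penalizing differences of dummy coefficients is a standard way to simplify a regression on categorical predictors. Following the Fused Lasso [Tibshirani et al. (2005)] and Bondell and Reich (2009), Gertheiss and Tutz (2010) penalized all pairwise differences of a nominal predictor and the adjacent differences of an ordinal one. With adaptive weights [Zou (2006)] they proved consistent clustering and asymptotic normality. Their application, a rent model with 25 urban districts and 10 decades of construction, also required accurate prediction. They therefore compared weighting schemes and refitting by simulated false positive rates and squared errors.

The asymptotic results hold at a fixed parameter, and they survive multiplying each weight by any positive constant. So two questions remain:

- At a given false positive rate, how much more accurate can any other estimator be?
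- Which weights should be used?

It is known that sparse estimators have unbounded scaled maximal risk [Leeb and Pötscher (2008)]. The work closest to ours is Amann and Schneider (2018), who extend Pötscher and Schneider (2009). They describe the worst-case deviations of the adaptive Lasso in terms of its tuning parameter, which covers the ordinal penalty. A comparison with other estimators also needs the tuning parameter that a given false positive rate requires. This depends on the smallest observed difference that the penalty can leave unfused, over all positions of the other categories. Finding that difference is our main task. For the nominal penalty it leads to the zeros of Hermite polynomials.

Later fusion methods [Stokell, Shah and Tibshirani (2021); Behdin et al. (2026)] recover the true clusters of a single factor at the minimax separation. We assume no separation, and our lower bounds apply to these methods whenever they are tuned to the stated false positive rate. Formal statements and proofs are in the Appendix.

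## 2. Error control and risk for categorical predictors

Let $Y=X\beta+\epsilon$, where $X$ has full column rank and the errors are independent and normal with known variance, taken to be 1. The differences of interest are $\theta_e$, $e\in E$: all pairs of categories for a nominal predictor, and adjacent pairs for an ordinal one. A possibly randomized estimator has *level* $\alpha$ if
$$P_\beta(\hat\theta_e\ne0)\le\alpha\quad\text{for all }e\in E\text{ and all }\beta\text{ with }\theta_e=0 .$$
Its maximal risk is $\sup_\beta \mathbb E_\beta\|X(\hat\beta-\beta)\|^2$. Let $R(\alpha)$ be the infimum of the maximal risk over all estimators of level $\alpha$, and write $L=\log(1/\alpha)$.

For every fixed design, $R(\alpha)\sim2\Gamma L$ as $\alpha\to0$, with an explicit constant $\Gamma$ (Proposition 1). This is the benchmark. Controlling the familywise error instead would give the same first-order results, since it changes $\alpha$ by at most the factor $|E|$.

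From now on there is one factor with $K\ge2$ classes. The class means are $y_i\sim N(\mu_i,1/n_i)$, and the loss is $\|\hat\mu-\mu\|^2$ for the inner product $\langle a,b\rangle=\sum_i n_ia_ib_i$. For $e=(i,j)$ with $i>j$, put $\mu_e=\mu_i-\mu_j$ and $\sigma_e=(1/n_i+1/n_j)^{1/2}$. The estimators of Gertheiss and Tutz minimize
$$\tfrac12\|y-\mu\|^2+\lambda\sum_{e\in E}w_e|\mu_e| , \tag{1}$$
with *standard* weights $w_e=\phi_e$ or *adaptive* weights $w_e=\phi_e/|y_e|$, where $\phi_e>0$. *Refitting* replaces the solution by the least squares fit with the same fused categories.

In a balanced design their $\phi_e$ are constant. After rescaling we may then take $\phi_e=1$ and $n_i=1$, whatever the sample size.

Let $\rho(\alpha)$ be the infimum of the maximal risk of (1) over all nonrandom $\lambda$ that give level $\alpha$. The *inefficiency* of the penalty is
$$\mathcal I=\lim_{\alpha\to0}\rho(\alpha)/R(\alpha).$$
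In all cases below it is the same with and without refitting.

### 2.1. Unordered categories

In a balanced design, the adaptive nominal estimator satisfies
$$\hat\mu_i\neq\hat\mu_j\quad\Longrightarrow\quad |y_i-y_j|\ge\pi\sqrt{\frac{\lambda}{2K+1}} \tag{2}$$
for all data with distinct class means (Proposition 3). The reason is that, on an unfused gap, the polynomial $\prod_i(z-y_i)$ satisfies a rescaled Hermite differential equation as an inequality. This keeps the two zeros at the ends of the gap apart.

Inequality (2) gives error control in finite samples. If $q$ is the upper $\alpha$-quantile of the range of $K$ standard normal variables, then $\lambda=(2K+1)q^2/\pi^2$ keeps the probability of any false separation at or below $\alpha$, for every $\mu$. It also yields
$$\mathcal I\le\frac{6(2K+1)}{\pi^2(K+1)}<\frac{12}{\pi^2}.$$
Class means at the Hermite zeros show that $\mathcal I\to12/\pi^2$ as $K\to\infty$. The loss is caused by the adaptive weights: with standard weights, $\mathcal I=1$.

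### 2.2. Ordered categories

For a balanced ordinal factor the ranking is reversed. If $K\ge4$, standard weights achieve no level below $1/2$. This is the known staircase effect [Rojas and Wahlberg (2014)]. The adaptive estimator satisfies
$$\hat\mu_{t+1}\ne\hat\mu_t\quad\Longrightarrow\quad|y_{t+1}-y_t|\ge\frac{\sqrt{2\pi\lambda}}{K}, \tag{3}$$
and consequently
$$\mathcal I\le\frac{6K}{\pi(K+1)}<\frac6\pi .$$
Again the constant is approached as $K\to\infty$ (Proposition 4).

### 2.3. Optimal weights

The ordinal loss can be removed, for arbitrary class sizes. Index the pair $(t+1,t)$ by $t$. Let $x^\circ$ be the staircase with steps $x^\circ_{t+1}-x^\circ_t=\sigma_t$, centered so that $\sum_in_ix^\circ_i=0$. Adaptive weights give $\mathcal I=1$ if and only if, up to a common factor,
$$\phi_t=\sigma_t\sum_{i>t}n_ix_i^\circ . \tag{4}$$
In a balanced design the resulting penalty is
$$\sum_{t=1}^{K-1}t(K-t)\,\frac{|\mu_{t+1}-\mu_t|}{|y_{t+1}-y_t|}.$$
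If the class proportions have positive limits, so do the weights (4). Hence the oracle property in Proposition 3 of Gertheiss and Tutz (2010) is retained under their conditions on $\lambda$. Related nonadaptive weights, proportional to $\sqrt{t(K-t)}$, were used by Bleakley and Vert (2011) to locate change points.

### 2.4. Many categories

Now fix $\alpha$ and let the number of classes of a balanced nominal factor grow. With $D\sim N(0,2)$, define $w_\alpha$ by $\mathbb E\min(|D|/w_\alpha,1)=\alpha$. Proposition 5 shows that
$$\lim_{K\to\infty}\frac{R(\alpha)}K=1+\frac{w_\alpha^2}{12}. \tag{5}$$
The limit is attained by rounding the class means to a randomly shifted grid of width $w_\alpha$. For small $\alpha$ it is about $1/(3\pi\alpha^2)$. With nonrandom $\lambda$, the maximal risk per category of both nominal penalties tends to infinity.

This kind of rounding is known as subtractive dithering [Schuchman (1964)]. Impagliazzo et al. (2022) use it to make estimates agree across independent samples, and find an inverse square cost in that problem. Our contribution in (5) is the exactly matching lower bound for estimators that see all categories jointly.

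## 3. Numerical illustration

Table 1 evaluates the exact formulas of Propositions 3 and 4.

*Table 1. Inefficiency $\mathcal I$ in a balanced design*

| Penalty | $K=4$ | $K=6$ | $K=10$ | $K\to\infty$ |
|---|---|---|---|---|
| Nominal, standard | 1 | 1 | 1 | 1 |
| Nominal, adaptive | 1.09 | 1.13 | 1.16 | 1.22 |
| Ordinal, standard | $\infty$ | $\infty$ | $\infty$ | $\infty$ |
| Ordinal, adaptive | 1.37 | 1.53 | 1.67 | 1.91 |
| Ordinal, adaptive with (4) | 1 | 1 | 1 | 1 |

For $\alpha=0.2$, $0.1$ and $0.05$, the limit (5) is about $3.7$, $11.6$ and $43.4$. Least squares, which fuses nothing, has risk 1 per category.

## 4. Summary and discussion

For one balanced factor and a vanishing false positive rate, no method can lower the maximal risk of the adaptive nominal estimator by more than $1-\pi^2/12\approx18\%$. For the ordinal estimator the figure is $1-\pi/6\approx48\%$. In both cases a change of weights achieves all of the possible gain. With a fixed false positive rate and many nominal categories, the possible gain is unbounded.

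These are worst-case results. They do not contradict the gains from fusion when clusters are well separated. The inefficiencies are first-order limits in $\log(1/\alpha)$ and may be approached slowly. We have not determined them for cross-validated tuning, for unbalanced nominal factors or for several factors, although the benchmark of Proposition 1 covers these cases.

## Appendix

Let $\Phi$ be the standard normal distribution function and $q_\alpha=\Phi^{-1}(1-\alpha)$. We use that $q_\alpha\sim\sqrt{2L}$, and that $P(|Z|\ge\sqrt{2L})\le\alpha$ for $Z\sim N(0,1)$.

### The minimax risk for small levels

For a nonempty set $S\subseteq E$ of linearly independent differences, let $C_S$ be the correlation matrix of their least squares estimates. Put
$$\Gamma=\max_S\ \max_{s\in\{-1,1\}^S}s^TC_S^{-1}s .$$

**Proposition 1.** *For every fixed design of full column rank, $R(\alpha)\sim2\Gamma L$ as $\alpha\to0$. For one ordinal factor, $\Gamma=\|x^\circ\|^2$. For one balanced factor of either type, $\Gamma=K(K^2-1)/6$.*

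**Proof.** By sufficiency and a change of coordinates, we observe $z\sim N(m,I)$ with Euclidean loss, and the standardized differences are $a_e^Tm$ for unit vectors $a_e$. Compare $m$ with its projection onto $a_e^\perp$. By the Neyman–Pearson lemma, every estimator of level $\alpha$ satisfies
$$P_m(a_e^T\hat m\ne0)\le1-\Phi(q_\alpha-|a_e^Tm|). \tag{6}$$
Let $V_S=\bigcap_{e\in S}a_e^\perp$. For independent $S$, the squared distance of $m$ from $V_S$ is $b^TC_S^{-1}b$, where $b=(a_e^Tm)_{e\in S}$.

Take maximizers $S,s$ and $0<c<1$, and choose $m$ with $b=c\sqrt{2L}\,s$. By (6), $\hat m\in V_S$ with probability $1-o(1)$, uniformly over estimators of level $\alpha$. So $R(\alpha)\ge(1-o(1))2c^2\Gamma L$.

Conversely, project $z$ onto $V_B$, where $B=\{e:|a_e^Tz|\le\sqrt{2L}\}$. This estimator has level $\alpha$. Apply the distance formula to a maximal independent subset of $B$. Since a convex function on a cube is maximized at a vertex, $\|z-\hat m\|^2\le2\Gamma L$. The risk is therefore at most $(\sqrt{\dim\beta}+\sqrt{2\Gamma L})^2$.

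For one factor, $s^TC_S^{-1}s$ is the minimum of $\|\mu\|^2$ subject to $\mu_e=s_e\sigma_e$ for $e\in S$. Centered vectors satisfy
$$\|\mu\|^2=\Big(\sum_i n_i\Big)^{-1}\sum_{i>j}n_in_j(\mu_i-\mu_j)^2. \tag{7}$$
In the ordinal case, set the steps outside $S$ to zero. Then (7) bounds the minimum by $\|x^\circ\|^2$, with equality for $S=E$ and $s=(1,\dots,1)$.

In the balanced nominal case $S$ is a forest. Shift each of its components so that it contains the value 0. Consecutive sorted values then differ by at most $\sqrt2$, so the staircase is again extremal. Its squared norm is $K(K^2-1)/6$. ∎

### Reduction for adaptive weights

Write $r=y-\hat\mu$. A vector $\hat\mu$ minimizes (1) if and only if there are $s_e\in[-1,1]$, with $s_e=\operatorname{sgn}\hat\mu_e$ when $\hat\mu_e\ne0$, such that
$$\langle r,\psi\rangle=\lambda\sum_ew_es_e\psi_e\qquad\text{for all }\psi\in\mathbb R^K. \tag{8}$$
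Throughout, all $y_e$ are nonzero, which holds almost surely. On this set $\hat\mu$ is continuous in $y$, by strong convexity.

Refitting does not increase $\|r\|$. It has the same zero differences as $\hat\mu$ almost surely, since two distinct clusters have equal means with probability zero.

With adaptive weights, the solution for $(\sqrt\lambda\,y,\lambda)$ is $\sqrt\lambda$ times the solution for $(y,1)$. For $\lambda=1$ define
$$d=\inf\{|y_e|/\sigma_e:\ e\in E,\ \hat\mu_e(y)\ne0\},\qquad\phi_+=\sum_e\phi_e ,$$
where the infimum also runs over $y$. Call a strictly increasing vector $x$ an *equilibrium* if $\langle x,\psi\rangle=\sum_e\phi_e\psi_e/x_e$ for all $\psi$. An equilibrium is centered and has $\|x\|^2=\phi_+$. For $\lambda=1$, condition (8) with $s_e=\min(c^2,1)$ shows that
$$\hat\mu(cx)=(c-1/c)_+\,x,\qquad c>0. \tag{9}$$
Letting $c\downarrow1$ gives $d\le\min_ex_e/\sigma_e$.

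**Proposition 2.** *Suppose that $d>0$ and that an equilibrium exists. Then the adaptive estimator has $\mathcal I=\phi_+/(d^2\Gamma)$, with or without refitting.*

*Remarks.* For the adaptive Lasso, and hence for the ordinal penalty, the residual bound below follows from Lemma 1 of Amann and Schneider (2018).

**Proof.** By (8), $\langle r,y\rangle\le\lambda\phi_+$ and $\langle r,\hat\mu\rangle\ge0$. Hence $\|r\|^2\le\lambda\phi_+$, and the risk is at most $(\sqrt K+\sqrt{\lambda\phi_+})^2$. Since $\lambda=2L/d^2$ gives level $\alpha$,
$$\rho(\alpha)\le(1+o(1))\,2L\phi_+/d^2 .$$

Now let $\lambda=\lambda(\alpha)$ be any choice with level $\alpha\to0$. Then $\lambda\to\infty$. Otherwise $\|r\|$ would be bounded along a subsequence, and the false positive rate at $\mu=0$ would stay away from zero.

For $d'>d$, choose $y'$ and $e$ with $|y'_e|<d'\sigma_e$ and $\hat\mu_e(y')\ne0$ at tuning parameter 1. By continuity and scaling, $P_\mu(\hat\mu_e\neq0)\to1$ at $\mu=\sqrt\lambda\,y'$. So (6) forces $d'\sqrt\lambda\ge q_\alpha$ eventually. Thus $\lambda\ge(1-o(1))2L/d^2$.

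Finally, let $0<c<1$. At $y=cx$ and tuning parameter 1, the constant solution has $s_e=c^2$, strictly inside $[-1,1]$. Since the graph $E$ is connected, every small centered change of $r$ can be produced by a small change of the numbers $w_es_e$. So all categories are fused throughout a neighborhood of $cx$. At $\mu=c\sqrt\lambda\,x$ the estimate is therefore a constant vector with probability tending to one, and its loss is then at least $c^2\lambda\phi_+$. Let $c\to1$ and apply Proposition 1. ∎

### Efficiency in the unordered case

The Hermite polynomial $H_K$ solves $H_K''-2zH_K'+2KH_K=0$ and has $K$ simple real zeros.

**Proposition 3.** *Consider a balanced nominal factor with $\phi_e=1$, with or without refitting.*

*(a) For adaptive weights, (2) holds. Moreover $\mathcal I\le6(2K+1)/\{\pi^2(K+1)\}$, and $\mathcal I\to12/\pi^2$ as $K\to\infty$.*

*(b) For adaptive weights and even $K$, $\mathcal I=3/\{2(K+1)\xi^2\}$, where $\xi$ is the smallest positive zero of $H_K$.*

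*(c) For standard weights, $\mathcal I=1$.*

*Remarks.* The first step of the proof, preservation of order, is due to Chiquet, Gutierrez and Rigaill (2017). We include a short argument. The equilibrium property of the Hermite zeros goes back to Stieltjes, and bounding their spacing by Sturm comparison is classical [Szegő (1975), Chapter VI]. The new step is (10), which holds for arbitrary data.

**Proof.** For (a) and (b), let $\lambda=1$ and $y_1<\dots<y_K$.

*Preservation of order.* Replace $|v|$ in the penalty by $\tau(v)=(v^2+\eta)^{1/2}$, so that $r_i=\sum_{h\ne i}w_{ih}\tau'(\hat\mu_i-\hat\mu_h)$. Suppose that $\hat\mu_i-\hat\mu_j$ has a positive maximum over $i<j$, attained at $(i,j)$. Then $\hat\mu_h\le\hat\mu_i$ for $h<j$, and $\hat\mu_h\ge\hat\mu_j$ for $h>i$. Compare the contributions of $h$ to $r_i$ and to $r_j$.

- If $h<i$, then $w_{ih}\ge w_{jh}$ and $\tau'(\hat\mu_i-\hat\mu_h)\ge\max\{0,\tau'(\hat\mu_j-\hat\mu_h)\}$.
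- If $h>j$, then $w_{jh}\ge w_{ih}$ and $\tau'(\hat\mu_j-\hat\mu_h)\le\min\{0,\tau'(\hat\mu_i-\hat\mu_h)\}$.
- If $i\le h\le j$, the contribution to $r_i$ is nonnegative and that to $r_j$ is nonpositive.

Hence $r_i\ge r_j$, which gives the contradiction $y_i>y_j$. Letting $\eta\to0$ yields $\hat\mu_1\le\dots\le\hat\mu_K$ for the original penalty.

*A differential inequality.* Any separated pair now encloses an index $h$ with $\hat\mu_h<\hat\mu_{h+1}$. Translate the data so that $\hat\mu_h=0$. For $z\in(y_h,y_{h+1})$ put
$$p(z)=\prod_i(z-y_i),\qquad\psi_i=\frac1{y_i-z}.$$
Then $\sum_i\psi_i=-p'/p$ and $\sum_{i>j}\psi_i\psi_j=p''/(2p)$. Since $\hat\mu_i\psi_i\ge0$ for every $i$,
$$\langle r,\psi\rangle\le\sum_iy_i\psi_i=K-zp'/p .$$
Next, $(\psi_i-\psi_j)/(y_i-y_j)=-\psi_i\psi_j$. If $i>h\ge j$, then $s_{ij}=1$. For all other pairs, $\psi_i\psi_j>0$. So (8) gives
$$\langle r,\psi\rangle=-\sum_{i>j}s_{ij}\psi_i\psi_j\ge-\frac{p''}{2p}.$$
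Together these give $p''/p-2zp'/p+2K\ge0$. For $f=|p|e^{-z^2/2}$ this reads
$$-f''+z^2f\le(2K+1)f\qquad\text{on }(y_h,y_{h+1}). \tag{10}$$
The function $f$ is positive on this interval and vanishes at both ends. Multiplying by $f$ and integrating,
$$\int (f'^2+z^2f^2)\le(2K+1)\int f^2. \tag{11}$$
Wirtinger's inequality states that $\int f'^2\ge\pi^2(y_{h+1}-y_h)^{-2}\int f^2$. This proves (2).

*Sharpness.* Hermite's equation shows that the zeros of $H_K$ satisfy $x_i=\sum_{j\ne i}(x_i-x_j)^{-1}$. They therefore form an equilibrium. Let $g=\sqrt2\,d$ be the infimum of the separated gaps. Proposition 2 with $\phi_+=K(K-1)/2$ gives
$$\mathcal I=\frac6{(K+1)g^2},$$
and (2) gives $g\ge\pi/\sqrt{2K+1}$.

The function $F=H_Ke^{-z^2/2}$ solves $F''+(2K+1-z^2)F=0$, and the coefficient is at least $2K$ on $[-1,1]$. By Sturm comparison with a sine function, for large $K$ two zeros of $F$ are at most $\pi/\sqrt{2K}$ apart. By (9), $g\le\pi/\sqrt{2K}$. This proves (a).

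For (b), (9) gives $g\le2\xi$. The symmetric decreasing rearrangement $f^*$ of $f$ preserves $\int f^2$ and increases neither $\int f'^2$ nor $\int z^2f^2$ [Lieb and Loss (2001), Chapters 3 and 7]. So $f^*$ satisfies (11).

On $(-\xi,\xi)$ the function $F$ has no zero. Up to a factor it is therefore the unique Dirichlet ground state of the operator $f\mapsto-f''+z^2f$ there, with eigenvalue $2K+1$. If $y_{h+1}-y_h<2\xi$, then $f^*$, extended by zero, would be a ground state vanishing near $\pm\xi$. This is impossible, so $g=2\xi$.

For (c), put $s_{ji}=-s_{ij}$, so that $r_i=\lambda\sum_{h\ne i}s_{ih}$. If $\hat\mu_i>\hat\mu_j$, then $s_{ih}\ge s_{jh}$ for all other $h$. Hence $r_i-r_j\ge2\lambda$ and $y_i-y_j>2\lambda$. Thus $\lambda=\sqrt L$ gives level $\alpha$. With $r_{(i)}$ the sorted residuals, (8) and the Cauchy–Schwarz inequality give
$$\|r\|^2\le\lambda\sum_{i>j}|r_i-r_j|=\lambda\sum_i(2i-K-1)r_{(i)}\le\lambda\|r\|\sqrt{K(K^2-1)/3}.$$
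So $\|r\|^2\le2\Gamma L$, which matches Proposition 1. ∎

### Efficiency in the ordered case

For $u=(u_0,\dots,u_K)$ and $1\le t<K$, let
$$(Au)_t=\frac{u_t-u_{t-1}}{n_t}+\frac{u_t-u_{t+1}}{n_{t+1}} .$$
Let $u^*$ minimize $\frac12\sum_i(u_i-u_{i-1})^2/n_i-\sum_t\phi_t\log u_t$ subject to $u_0=u_K=0$ and $u_1,\dots,u_{K-1}>0$. The criterion is strictly convex and tends to infinity at the boundary and at infinity. So $u^*$ is the unique such vector with $(Au^*)_t=\phi_t/u^*_t$ for all $t$.

**Proposition 4.** *Consider an ordinal factor, with or without refitting.*

*(a) For adaptive weights and arbitrary $n_i$ and $\phi_t$, $d=\min_t\phi_t/(\sigma_tu_t^*)$. Moreover $\mathcal I=1$ if and only if $\phi$ is proportional to (4).*

*(b) For adaptive weights in a balanced design with $\phi_t=1$, (3) holds and*
$$\mathcal I=\frac{12\max_t(u_t^*)^2}{K(K+1)}\le\frac{6K}{\pi(K+1)} .$$
*As $K\to\infty$, $\mathcal I\to6/\pi$.*

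*(c) For standard weights in a balanced design with $\phi_t=1$ and $K\ge4$, no nonrandom $\lambda$ gives a level below $1/2$.*

**Proof.** We use a comparison principle. Suppose that $u_0,u_K\le0$, and that $(Au)_t\le\phi_t/u_t$ wherever $u_t>0$. Suppose that $v_0=v_K=0$, and that $v_t>0$ and $(Av)_t\ge\phi_t/v_t$ for $0<t<K$. Then $u\le v$. Indeed, at a positive maximum of $u-v$ we would have
$$0\le(A(u-v))_t\le\phi_t/u_t-\phi_t/v_t<0 .$$

(a) Let $\lambda=1$, $u_t=\phi_ts_t/|y_{t+1}-y_t|$ and $u_0=u_K=0$. By (8), $n_ir_i=u_{i-1}-u_i$, so $r_{t+1}-r_t=(Au)_t$. If $u_t>0$, then $\hat\mu_{t+1}\ge\hat\mu_t$, and therefore
$$(Au)_t\le y_{t+1}-y_t\le\phi_t/u_t .$$
Thus $u\le u^*$, and by symmetry $-u\le u^*$. At a separated pair $|s_t|=1$, which gives $|y_{t+1}-y_t|\ge\phi_t/u_t^*$.

The vector $x_i=(u^*_{i-1}-u^*_i)/n_i$ has steps $\phi_t/u_t^*$, and summation by parts shows that it is an equilibrium. By (9), the bound just proved is sharp. This gives the formula for $d$.

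Proposition 2 now gives $\mathcal I=\|x\|^2/(d^2\|x^\circ\|^2)$. The steps of $x$ are at least $d\sigma_t$. By (7), $\mathcal I=1$ holds exactly when $x$ is a multiple of $x^\circ$. Weights and equilibrium determine each other through $\phi_t=(x_{t+1}-x_t)\sum_{i>t}n_ix_i$, so this condition is equivalent to (4) up to a common factor.

(b) The formula for $\mathcal I$ follows from $\phi_+=K-1$ and $\sigma_t^2=2$. To bound $u^*$, solve $U''=-1/U$ with $U(K/2)=m>0$ and $U'(K/2)=0$. Then $U'^2=2\log(m/U)$, so $U$ reaches zero at distance
$$m\int_0^1\{2\log(1/v)\}^{-1/2}\,dv=m\sqrt{\pi/2}$$
from the midpoint. Choose $m=K/\sqrt{2\pi}$, so that $U(0)=U(K)=0$. Since $1/U$ is convex, Jensen's inequality gives
$$(AU)_t=\int_{t-1}^{t+1}\frac{1-|v-t|}{U(v)}\,dv\ge\frac1{U(t)} .$$
By comparison, $u_t^*\le U(t)\le K/\sqrt{2\pi}$. This proves (3) and the upper bound.

For the limit, fix $\eta>0$. The function $v\mapsto U(Kv)/K$ is continuous on $[0,1]$ and does not depend on $K$. So for large $K$ we have $U(v)\ge U(t)-\eta K$ whenever $|v-t|\le1$. The integral formula shows that $W=U-\eta K$ satisfies $(AW)_t\le1/W_t$ wherever $W_t>0$. By comparison, $u^*\ge W$. Hence $\max_tu_t^*\sim K/\sqrt{2\pi}$.

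(c) Let $\mu_2=\mu_3$, and let all other steps tend to $+\infty$. The residuals are bounded for fixed $\lambda$, so $s_1=s_3=1$ with probability tending to one. Then $r_3-r_2=\lambda(2s_2-2)\le0$, so $\hat\mu_3-\hat\mu_2\ge y_3-y_2$. The right side is positive with probability $1/2$. ∎

### The minimax risk for many categories

**Proposition 5.** *Fix $0<\alpha<1$ and consider a balanced nominal factor.*

*(a) For every $K$, $R(\alpha)\le K(1+w_\alpha^2/12)$. Moreover, (5) holds.*

*(b) For standard or adaptive weights with $\phi_e=1$, with or without refitting, $\rho(\alpha)\ge c_\alpha K^2$ for large $K$, where $c_\alpha>0$.*

**Proof.** Let $\gamma$ be the density of $D\sim N(0,2)$, and put
$$a(\ell)=\mathbb E\min(|D|/\ell,1)=\int_0^1P(|D|>\ell t)\,dt .$$
This function decreases strictly from 1 to 0, so $w=w_\alpha$ is well defined.

*Upper bound.* Let $\hat\mu_i=w(\lfloor y_i/w+V\rfloor-V+\frac12)$, with one variable $V$ uniform on $[0,1]$. Given $y$, the error $\hat\mu_i-y_i$ is uniform on $[-w/2,w/2]$, and $i,j$ are separated with probability $\min(|y_i-y_j|/w,1)$. So the level is $\alpha$ and the risk is $K(1+w^2/12)$.

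*An inequality for step functions.* The function $t\mapsto P(|D|>t)$ is convex and decreasing on $[0,\infty)$. Hence $v\mapsto a(\sqrt{12v})$ is convex with negative derivative. Its tangent at $w^2/12$ provides $\kappa>0$ such that
$$\ell^2/12+\kappa a(\ell)\ge c_*:=w^2/12+\kappa\alpha\qquad\text{for all }\ell>0.$$
We claim that every step function $G$ on a bounded interval $J$ satisfies
$$\int_J(G(x)-x)^2dx+\kappa\iint_{J^2}\gamma(x-x')\mathbf 1\{G(x)\ne G(x')\}\,dx\,dx'\ge c_*|J|-\kappa \mathbb E|D|. \tag{12}$$
A level set $B$ of measure $\ell$ contributes at least $\ell^3/12$ to the first integral. By the Riesz rearrangement inequality, an interval maximizes $\int_B\int_B\gamma(x-x')$ among sets of measure $\ell$ [Lieb and Loss (2001), Chapter 3]. Therefore $\int_B\int_{\mathbb R\setminus B}\gamma(x-x')\ge\ell a(\ell)$. Sum over the level sets and subtract $\int_J\int_{\mathbb R\setminus J}\gamma(x-x')\le\mathbb E|D|$. This gives (12).

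*Lower bound.* Let the $\mu_i$ be independent and uniform on $[0,T]$. Write $f\le1/T$ for the marginal density of $y_i$, and $m(y_i)$ and $v(y_i)$ for the posterior mean and variance. Let $f_2$ be the joint density of two observations that share one uniform mean. With $Z$ standard normal,
$$f(y)=\frac{P(y+Z\in[0,T])}{T},\qquad f_2(y,y')=\frac{\gamma(y-y')}{T}\,P\Big(\frac{y+y'}2+\frac Z{\sqrt2}\in[0,T]\Big).$$
Fix $0<\delta<1/2$ and put $J=[\sqrt T,T-\sqrt T]$. Choose $T$ so large that $\kappa\mathbb E|D|\le\delta|J|$ and, for $y,y'\in J$,
$$|m(y)-y|\le\delta,\quad v(y)\ge1-\delta,\quad f(y)\ge\frac{1-\delta}{|J|},\quad\frac{f_2(y,y')}{f(y)f(y')}\ge(1-\delta)|J|\gamma(y-y').$$
Independently mark each $i$ with $y_i\in J$ with probability $(1-\delta)/\{|J|f(y_i)\}$. The number $N$ of marked indices is binomial with parameters $K$ and $1-\delta$. Given $N$, the marked observations are independent and uniform on $J$.

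Take any estimator of level $\alpha$, with maximal risk $KM$. Changing the prior so that $\mu_j=\mu_i$ multiplies the density of the data by $f_2(y_i,y_j)/\{f(y_i)f(y_j)\}$. The level condition therefore implies, under the original prior,
$$\alpha\ge(1-\delta)|J|\;\mathbb E\big[\gamma(y_i-y_j)\mathbf 1\{i,j\text{ marked},\ \hat\mu_i\ne\hat\mu_j\}\big].$$
Average over pairs, and bound the maximal risk below by the Bayes risk. With sums over marked indices,
$$M+\kappa\alpha\ge \mathbb E\Big[\frac1K\sum_i\{1-\delta+(\hat\mu_i-m(y_i))^2\}+\frac{\kappa(1-\delta)|J|}{K^2}\sum_{i,j}\gamma(y_i-y_j)\mathbf 1\{\hat\mu_i\ne\hat\mu_j\}\Big]. \tag{13}$$

Divide $J$ into $N$ equal cells and assign them to the marked observations in increasing order. Let $G=\hat\mu_i$ on the cell of $y_i$. By the law of large numbers and the Glivenko–Cantelli theorem, there are $\eta_K\to0$ such that the following event has probability tending to one: $N\ge(1-2\delta)K$, and every cell lies within $\eta_K$ of its observation. This event does not depend on the estimator.

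On this event, for large $K$ and $x$ in the cell of $y_i$, we have $|x-m(y_i)|\le2\delta$. Hence
$$(\hat\mu_i-m(y_i))^2\ge(1-\delta)(G(x)-x)^2-4\delta .$$
Write the sums in (13) as integrals over cells, and use (12) and the Lipschitz continuity of $\gamma$. The bracket in (13) is always nonnegative, and on the event it is at least
$$(1-2\delta)^3(1+c_*-\delta)-4\delta-o(1).$$
Letting $K\to\infty$ and then $\delta\to0$ gives $\liminf R(\alpha)/K\ge1+c_*-\kappa\alpha=1+w^2/12$. This proves (a).

For (b), let $\mu_1=\mu_2=0$ and let the other means tend to $+\infty$. Fusion of the first two categories requires $y_2-y_1=r_2-r_1$. In the limit, the contributions of the other categories to $r_2-r_1$ cancel for standard weights and vanish for adaptive weights. Level $\alpha$ therefore requires $P(|D|>2\lambda)\le\alpha$ or $P(D^2>2\lambda)\le\alpha$, respectively. In both cases $\lambda$ is bounded below by a positive constant depending only on $\alpha$.

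Taking $s_e=y_e/(\lambda Kw_e)$ in (8) shows that all categories are fused if $|y_e|\le\lambda Kw_e$ for every $e$. This holds whenever the range of $y$ is at most $4b\sqrt K$, for some $b=b(\alpha)>0$. Put $\lfloor K/2\rfloor$ means at $b\sqrt K$ and the others at $-b\sqrt K$. Then the estimate is a constant vector with probability tending to one, and the risk is at least $(1-o(1))b^2K^2$. ∎
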